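# The Best Choice of Binomial Moments in Sharp Probability Bounds, With and Without Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which $m$ of the binomial moments of $n$ events give the tightest linear programming bounds. For the probability of the union the first $m$ are always best, with or without the condition that the number of occurrences is unimodal with known mode. Without a shape condition, the best upper and the best lower bound for the probability that at least $r$, or exactly $r$, events occur are each attained by $m$ consecutive moments. Under unimodality with known mode this remains true for exactly $r$ events, and for one of the two bounds for at least $r$ events. For the other bound, $m+1$ suitable consecutive moments match any $m$ moments, and for $r\ge2$ the extra moment cannot always be spared. In both settings we find all sets of occurrence counts for which consecutive moments are always optimal in both bounds, for all $n$ and $m$. We also extend, from one moment to $m$, the theorem that moment bounds for the upper tail of a nonnegative random variable are at least as tight as Chernoff's bound.

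**AMS subject classifications:** 60E15, 90C05, 15B48.

**Key words:** Binomial moment problem, Bonferroni-type inequalities, choice of moments, discrete unimodality, total positivity.

## 1. Introduction

Consider events $A_1,\dots,A_n$, and let $\nu$ count those that occur. Write $p_i=P(\nu=i)$. The binomial moments are

$$S_k=\sum_{i_1<\dots<i_k}P(A_{i_1}\cdots A_{i_k})=\sum_{i=0}^n\binom ik p_i,\qquad k=1,\dots,n .$$

Except in Section 6, intervals consist of integers. Suppose that we want to bound $P(\nu\in E)$, where $E\subset[0,n]$, using only the moments with subscripts in a set $K\subset[1,n]$. The sharp bounds $L_E(K)$ and $U_E(K)$ are the optimum values of

$$\min(\max)\ \sum_{i\in E}q_i\qquad\text{subject to}\qquad\sum_{i=0}^n\binom ik q_i=S_k\ \ (k\in K),\qquad q\in\mathcal P. \tag{1.1}$$

We consider two classes $\mathcal P$, and always assume $p\in\mathcal P$. In the *free model*, $\mathcal P$ contains all distributions on $[0,n]$. In the *unimodal model* a mode $M$ is given, and $\mathcal P$ consists of the distributions with $q_0\le\dots\le q_M\ge\dots\ge q_n$. Since $L_E(K)=1-U_{E^c}(K)$, it is enough to study upper bounds.

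The free model with $K=[1,m]$ has a long history. Dawson and Sankoff [5] and Kwerel [9] treated small $m$. Prékopa [12, 13] and Boros and Prékopa [2] developed the general linear programming theory. Unimodality was brought into it by E. Subasi, M. Subasi and Prékopa [17]. In [14] the same authors allowed an arbitrary set $K$ in the bounds for the union, and tabulated the bounds for several pairs of moments. In those tables, raising a subscript never improves a bound. Frolov [6] also remarks, in a related setting, that higher moments lead to rougher inequalities.

The formulation in [14] raises a question that we have not found treated: which of the $\binom nm$ sets $K$ of size $m$ is best, and can it ever pay to skip a moment? Call a set of consecutive subscripts a *block*. We prove that, for every $p\in\mathcal P$, the following choices are at least as good as any $m$ moments.

| Probability | Free model | Unimodal model |
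|---|---|---|
| $P(\nu\ge1)$ | $S_1,\dots,S_m$ | $S_1,\dots,S_m$ |
| $P(\nu=r)$ | a block of length $m$ | a block of length $m$ |
| $P(\nu\ge r)$ | a block of length $m$ starting at or before $r$ | a block of length $m$ for the upper bound if $r\le M$ and for the lower bound if $r>M$; length $m+1$ for the other bound ($m<n$) |

The block is allowed to depend on $p$ and on which of the two bounds is sought. We also show that $m+1$ cannot in general be replaced by $m$, and we determine all sets $E$ for which blocks are always optimal in both bounds.

The closest earlier results come from three directions.

- For tail bounds based on one statistic, Philips and Nelson [11] and Naveau [10] showed that a well chosen power or factorial moment improves on Chernoff's bound. Schmidt, Siegel and Srinivasan [15] used the fact that one binomial moment is as good as any nonnegative combination of them. Theorem 3.1 allows any number of sign changes in the combination.
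- Borosh, Chui and Smith [3] showed that a monomial is best approximated by the nearest powers. This led to the comparison theorem of Pinkus and Smith for Descartes systems ([16], [4, Section 3.2]). In the free model, our Theorem 4.1 on the union is a discrete relative of that theorem. Indicators of general tails, however, do not form a Descartes system together with the moment functions.
- Averkov and Scheiderer [1] decomposed sparse nonnegative polynomials on the half-line into nonnegative polynomials with few consecutive exponents. This is the counterpart of Theorem 3.1 for majorants of the zero function. For majorants of an indicator, the answer depends on the set and on the shape condition, as Section 5 shows.

We work with the dual of (1.1). Let $\mathcal J$ be the family of one-point sets in the free model, and the family of subintervals of $[0,n]$ containing $M$ in the unimodal model. Decomposing a distribution by its level sets shows that $\mathcal P$ is the convex hull of the uniform distributions on the members of $\mathcal J$.

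For functions on $[0,n]$, write $\varphi\succeq\psi$ if $\varphi-\psi$ has nonnegative mean on every $J\in\mathcal J$. Put $\langle\varphi,p\rangle=\sum_x\varphi(x)p_x$. Let $f$ be the indicator of $E$, and call $\varphi$ a *majorant* if $\varphi\succeq f$. With $g_k(x)=\binom xk$, duality gives

$$U_E(K)=\min\Big\{\langle\varphi,p\rangle:\ \varphi=y_0+\sum_{k\in K}y_kg_k,\ \ \varphi\succeq f\Big\}. \tag{1.2}$$

Section 2 describes the signs of the coefficients of majorants. Section 3 proves the optimality of blocks, and Section 4 treats the union. Section 5 contains the converse results. An application to Chernoff-type bounds is given in Section 6, and examples in Section 7.

## 2. Sign structure of the dual feasible solutions

The zeros of the Pascal matrix cause degeneracies, which we avoid by allowing more general functions $g_k$. Let $1\le N\le n$, let $g_1,\dots,g_N$ be functions on $[0,n]$ that vanish at $0$, and put

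$$G=\big(g_k(x)-g_k(x-1)\big)_{1\le x\le n,\ 1\le k\le N}.$$

The system is *admissible* if $G$ has rank $N$ and all its minors are nonnegative. It is *strict* if all minors are positive. For $g_k(x)=\binom xk$ the entries of $G$ are $\binom{x-1}{k-1}$. All minors of the Pascal matrix are nonnegative [7], so this system is admissible. For a general admissible system we define $U_E(K)$ by (1.2).

Let $\varphi=y_0+\sum_{k=1}^Ny_kg_k$. Its *support* is $\{k\ge1:y_k\neq0\}$. If $\varphi$ is not constant, let $\operatorname{alt}\varphi$ be one plus the number of sign changes in $y_1,\dots,y_N$, zeros being ignored. Let $\operatorname{sg}\varphi$ be the sign of the first nonzero term of this sequence. For constants put $\operatorname{alt}\varphi=0$. The coefficient $y_0$ plays no part in these definitions.

The indicators of the members of $\mathcal J$ span all functions on $[0,n]$. Hence the feasible polyhedron of (1.2) contains no line, and the minimum is attained at a vertex. The polyhedron does not depend on $p$, so $U_E(K)$ is continuous in $p$.

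Call $p$ *interior* if it is a combination, with positive weights, of all the uniform distributions on members of $\mathcal J$. Such $p$ are dense in $\mathcal P$. For interior $p$, the majorants satisfying $\langle\varphi,p\rangle\le C$ are uniformly bounded, because all their means on members of $\mathcal J$ are bounded.

**Lemma 2.1.** *Every admissible system is a limit of strict systems. For interior $p$, the values $U_E(K)$ for these systems converge to the value for the limit system.*

*Proof.* We use the standard smoothing of total positivity theory [8]. For $0<\varepsilon<1$, the $d\times d$ matrix $F_d=(\varepsilon^{(i-j)^2})$ has positive minors, since they are positive multiples of generalized Vandermonde determinants. It tends to the identity as $\varepsilon\to0$. By the Cauchy–Binet formula and the rank condition, $F_nGF_N$ has positive minors.

A majorant in the limit system gives one in the approximating system if we keep $y_1,\dots,y_N$ and raise $y_0$ by $o(1)$. Conversely, optimal majorants in the approximating systems are bounded. So are their coefficients, because $G$ has rank $N$. Every limit point is a majorant in the limit system. These two observations give the convergence. ∎

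**Lemma 2.2.** *Let $\mathcal B$ be a family of subsets of $[1,N]$. If $\min_{B\in\mathcal B}U_E(B)\le\langle\varphi,p\rangle$ for all $p\in\mathcal P$, then $\varphi\succeq\psi$ for some convex combination $\psi$ of majorants, each supported in a member of $\mathcal B$.*

*Proof.* Let $\psi_1,\dots,\psi_l$ be all the vertices of the polyhedra (1.2) with $K\in\mathcal B$. By assumption $\max_{p\in\mathcal P}\min_i\langle\psi_i-\varphi,p\rangle\le0$. Apply the minimax theorem. ∎

A sequence $a_1,\dots,a_{h+1}$ is a *zigzag with $h$ steps and sign $\sigma\in\{-1,1\}$* if

$$\sigma(-1)^{i-1}(a_{i+1}-a_i)\ge0,\qquad i=1,\dots,h .$$

A constant sequence is a zigzag of both signs. The next lemma is a form of the classical variation diminishing property [8]. Its use below imitates the use of Rolle's theorem in the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 2.3.** *Let the system be strict and $\varphi$ nonconstant. Suppose that the means of $\varphi$ on disjoint intervals $J_1<\dots<J_{h+1}$ form a zigzag of sign $\sigma$. Then $\operatorname{alt}\varphi\ge h$, and equality implies $\operatorname{sg}\varphi=\sigma$.*

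*Proof.* Let $a_i$ be the means. Choose $x_i\in J_i$ with $\sigma(-1)^i(\varphi(x_i)-a_i)\ge0$. The values $\varphi(x_i)$ again form a zigzag of sign $\sigma$. The increments of $\varphi$ are the entries of $Gy$, where $y=(y_1,\dots,y_N)^T$. So there are $\xi_i\in[x_i+1,x_{i+1}]$ with

$$\sigma(-1)^{i-1}(Gy)_{\xi_i}\ge0,\qquad i=1,\dots,h.$$

Put $b=\operatorname{alt}\varphi$ and $\rho=\operatorname{sg}\varphi$, and suppose that the assertion fails. Take the rows $\xi_1,\dots,\xi_b$ if $\rho=-\sigma$, and the rows $\xi_2,\dots,\xi_{b+1}$ if $\rho=\sigma$. The entries $u_1,\dots,u_b$ of $Gy$ in these rows satisfy $\rho(-1)^{i-1}u_i\le0$.

Divide the support of $\varphi$ into its $b$ successive groups of constant sign. Within each group, add the columns of $G$ with weights $|y_k|$. In the chosen rows this gives a $b\times b$ matrix $C$ with positive minors, and $Cv=u$ for $v_j=\rho(-1)^{j-1}$. The entry $(C^{-1})_{1i}$ has sign $(-1)^{i-1}$. Thus

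$$1=\rho v_1=\sum_i(C^{-1})_{1i}\,\rho u_i\le0,$$

a contradiction. ∎

Applying the lemma with both signs, we obtain for strict systems:

$$\text{if }\chi\ne0\text{ has mean zero on }t\ge1\text{ disjoint intervals, then }\operatorname{alt}\chi\ge t. \tag{2.1}$$

Let $\varphi$ be a majorant. Call $J\in\mathcal J$ *tight* if $\varphi-f$ has mean zero on $J$. We replace the tight intervals by disjoint intervals, called the *cells* of $\varphi$.

In the free model the cells are the tight one-point sets. In the unimodal model put

$$R(z)=c+\sum_{x<z}\big(\varphi(x)-f(x)\big),\qquad z\in[0,n+1],$$

where $c$ is chosen so that $\max_{z\le M}R(z)=0$. Then

$$R\le0\ \text{ on }[0,M],\qquad R\ge0\ \text{ on }[M+1,n+1]. \tag{2.2}$$

An interval $[z,z'-1]\in\mathcal J$ is tight exactly when $R(z)=R(z')=0$. If there is no tight interval, there are no cells. Otherwise let $z_0<\dots<z_t$ be the zeros of $R$, and take $[z_{i-1},z_i-1]$, $i=1,\dots,t$, as the cells.

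Every tight interval is a union of cells, and every cell is tight or is the difference of two tight intervals. So, in both models, the indicators of the cells form a basis of the space spanned by the indicators of the tight intervals. In particular $\varphi$ and $f$ have the same mean on every cell, and

$$\text{if }\chi\text{ has mean zero on every cell, then }\varphi+\varepsilon\chi\text{ is a majorant for small }|\varepsilon|. \tag{2.3}$$

## 3. Optimality of consecutive binomial moments

By a *tail* we mean a set $[0,r]$ or $[r,n]$. The theorem below restricts only the number of sign changes in an inequality, and places no limit on its number of terms.

**Theorem 3.1.** *Let the system be admissible, let $p\in\mathcal P$ and $1\le m\le N$, and let $\varphi$ be a majorant of the indicator of $E$ with $\operatorname{alt}\varphi\le m$.*

*(a) In the free model, suppose that $E$ or its complement is $[r,n]$, $\{r\}$ or $\{r\}\cup[r+2,n]$. Then $U_E(B)\le\langle\varphi,p\rangle$ for some block $B$ of length $m$.*

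*(b) In the unimodal model the same holds if $E$ or its complement is a single point, or if $E$ is a tail containing $M$.*

*(c) In the unimodal model, if $E$ is any tail and $m<N$, the same holds with a block of length $m+1$.*

*In particular, in each case some block $B$ of the stated length satisfies $U_E(B)\le U_E(K)$ for all $K$ with $|K|=m$.*

*Proof.* The last assertion follows from the others, since a function supported in $K$ has $\operatorname{alt}\le|K|$. By continuity we may assume that $p$ is interior. By Lemma 2.1 we may assume that the system is strict, since raising $y_0$ does not change $\operatorname{alt}\varphi$. We first prove the following.

**Lemma.** *Let $\varphi$ be any nonconstant majorant, with $t$ cells.*

*(i) In cases (a) and (b), $\operatorname{alt}\varphi\ge t-1$.*

*(ii) In case (c), $\operatorname{alt}\varphi\ge t-2$. Suppose that equality holds, that $\chi$ has mean zero on every cell, and that $\operatorname{alt}\chi=t$ and $\operatorname{sg}\chi=-\operatorname{sg}\varphi$. Then $\chi\preceq0$.*

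*Proof of the Lemma.* (i) Consider the means of $f$ on the cells. In case (a), and when $E$ or $E^c$ is a point, their nonzero successive differences are adjacent and alternate in sign. The means therefore form a zigzag, and Lemma 2.3 applies. The same is true for a tail if no cell meets both $E$ and $E^c$.

Now let $E=[r,n]$ with $r\le M$, and let a cell contain $r-1$ and $r$. Split it between these two points. Since $R(r)\le0$, the means of $\varphi$ on the resulting $t+1$ intervals are

$$0,\dots,0,\ \alpha,\ \beta,\ 1,\dots,1,\qquad\alpha\le0,\quad\beta\ge1 .$$

This is a zigzag, and Lemma 2.3 applies again. For $E=[0,r]$ with $r\ge M$, use $R(r+1)\ge0$ in the same way.

(ii) At most one cell meets both $E$ and $E^c$. Omitting it leaves a zigzag, so $\operatorname{alt}\varphi\ge t-2$.

For the second assertion put $X(z)=c'+\sum_{x<z}\chi(x)$, with $c'$ chosen so that $X$ vanishes at $z_0,\dots,z_t$. By (2.2), it suffices to prove that $X(z)R(z)\le0$ for all $z$.

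Suppose that $X(z)R(z)>0$. The points $z_0,\dots,z_t,z$ cut out $t+1$ adjacent intervals. The means of $\chi$ on them vanish, except on one end interval, or on two neighbouring intervals where they have opposite signs. They form a zigzag with $t$ steps, whose sign is $\operatorname{sg}\chi$ by Lemma 2.3. The means of $\varphi-f$ are $R(z)/X(z)$ times those of $\chi$, so they form a zigzag of the same sign.

The means of $f$ are monotone and have at most two nonzero differences, which are adjacent. Thus adding $f$ violates at most one of the $t$ zigzag inequalities. If none is violated, or the violated one is the first or the last, then $\operatorname{alt}\varphi\ge t-1$, contrary to assumption.

Otherwise the violated step and its two neighbours go weakly in the same direction. Merge these three steps by omitting two intervals. We obtain a zigzag of means of $\varphi$ with $t-2$ steps and sign $\operatorname{sg}\chi$. Lemma 2.3 gives $\operatorname{sg}\varphi=\operatorname{sg}\chi$, again contrary to assumption. The Lemma is proved.

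We continue with the theorem. The set $V$ of majorants with $\operatorname{alt}\le m$ is closed, and $\langle\cdot,p\rangle$ attains its minimum over $V$ on a nonempty compact set. Replace $\varphi$ by a minimizer for which $\sum_{k=0}^Ny_k^2$ is largest. We show that its support $K$ lies in a block of the required length. We may assume that $\varphi$ is not constant.

Put $s=|K|$ and $b=\operatorname{alt}\varphi$, and let $t$ be the number of cells. A *gap* is the set of subscripts strictly between two successive members of $K$, when this set is nonempty. It is *alternating* if the coefficients at those two members have opposite signs. Choose one subscript from each alternating gap, and let $\Gamma$ be the resulting set.

Suppose that $s+|\Gamma|+1>t$. Then some $\chi\ne0$ supported in $K\cup\Gamma$ has mean zero on every cell. Inserting one entry between two entries of opposite signs does not change the number of sign changes. Together with (2.3), this shows that $\varphi\pm\varepsilon\chi\in V$ for small $\varepsilon>0$. Both functions are then minimizers, and one has a larger sum of squared coefficients than $\varphi$. This is impossible, so

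$$t\ge s+|\Gamma|+1 . \tag{3.1}$$

**Case 1.** Let $b\ge t-1$. Since $s\ge b$, (3.1) gives $s=b$ and $\Gamma=\emptyset$. The coefficients alternate on $K$ and there is no alternating gap. Hence $K$ is a block of length $b\le m$. By the Lemma, this settles (a) and (b).

**Case 2.** Let $b=t-2$, in case (c). Now $(s-b)+|\Gamma|\le1$. The number $s-b$ counts the successive pairs in $K$ whose coefficients have equal signs, so $K$ has at most one gap. If there is no gap, or if the gap is alternating and has one element, then $K$ lies in a block of length $b+1\le m+1$. Two possibilities remain:

- the gap is not alternating, and $s=t-1$;
- the gap is alternating, has at least two elements, and $s=t-2$.

Adjoin $t-s$ subscripts from the gap to $K$. Some $\chi\ne0$ supported in the enlarged set has mean zero on all cells. By (2.1), its $t$ coefficients on this set are nonzero and alternate. Normalize it so that $\operatorname{sg}\chi=-\operatorname{sg}\varphi$.

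The coefficients of $\varphi$ alternate up to the gap. So the coefficient of $\chi$ at the first adjoined subscript has the sign of the coefficient of $\varphi$ before the gap. The coefficient at the second adjoined subscript, if there is one, has the sign of the coefficient of $\varphi$ after the gap. Hence $\varphi+\varepsilon\chi\in V$ for small $\varepsilon>0$.

By the Lemma $\chi\preceq0$. Since $\chi\ne0$ and $p$ is interior, $\langle\chi,p\rangle<0$. This contradicts minimality and excludes both possibilities. ∎

## 4. Bounds for the probability of the union based on $S_{k_1},\dots,S_{k_m}$

In this section and the next, $g_k(x)=\binom xk$ and $N=n$. For the union, both bounds are monotone in every subscript.

**Theorem 4.1.** *Let $K=\{k_1<\dots<k_m\}$ and $K'=\{k'_1<\dots<k'_m\}$, where $k_j'\le k_j$ for all $j$. In both models, for every $p\in\mathcal P$,*

$$L_{[1,n]}(K)\le L_{[1,n]}(K')\le P(A_1\cup\dots\cup A_n)\le U_{[1,n]}(K')\le U_{[1,n]}(K).$$

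*In particular, $S_1,\dots,S_m$ is a best choice of $m$ moments for both bounds.*

*Proof.* We must show that $U_E(K')\le U_E(K)$ for $E=\{0\}$ and $E=[1,n]$. By repeatedly lowering the first subscript that differs, we reduce to the case where $K'$ arises by replacing one element $k=k_j$ with $k-1\notin K$. As before, we pass to an interior $p$ and a strict system.

Put $\sigma=f(1)-f(0)$. The means of $f$ on any ordered disjoint intervals form a zigzag of sign $\sigma$, because only the first difference can be nonzero. By Lemma 2.3, a nonconstant majorant $\psi$ with at least $h+1$ cells satisfies

$$\operatorname{alt}\psi\ge h,\qquad\text{and }\operatorname{sg}\psi=\sigma\text{ in case of equality}. \tag{4.1}$$

Let $\varphi$ be an optimal vertex of (1.2). If it is constant, it is also feasible for $K'$. Suppose that it is not. By (2.3) a vertex has at least $m+1$ cells. By (4.1) there are exactly $m+1$, and $y_k$ has sign $\sigma(-1)^{j-1}$.

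Choose $\chi\ne0$, supported in $K\cup\{k-1\}$, with mean zero on these cells. By (2.1) its coefficient at $k$ is nonzero, and we scale $\chi$ to make this coefficient $y_k$. Let $T$ be the closed interval of real $\tau$ for which $\varphi+\tau\chi$ is a majorant. It contains $0$.

Let $\tau\in T$ and $\tau>-1$. The coefficient of $\varphi+\tau\chi$ at $k$ is $(1+\tau)y_k$, which has sign $\sigma(-1)^{j-1}$. But $k$ is the $(j+1)$st element of $K\cup\{k-1\}$. If $\varphi+\tau\chi$ had more than $m+1$ cells, (4.1) would force the sign $\sigma(-1)^j$. So it has at most $m+1$ cells.

Every tight interval of $\varphi$ is tight for $\varphi+\tau\chi$. By counting dimensions, the indicators of the two families of tight intervals span the same space. By (2.3), $\tau$ is an interior point of $T$.

It follows that $T$ contains all $\tau\ge-1$. Letting $\tau\to\infty$ gives $\chi\succeq0$. Taking $\tau=-1$ gives a majorant supported in $K'$ whose value is at most $\langle\varphi,p\rangle$. ∎

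**Corollary 4.2.** *In the free model, the best upper and the best lower bound for $P(\nu\ge r)$, $1\le r\le n$, based on $m$ moments are each attained by a block $[a,a+m-1]$ with $a\le r$.*

*Proof.* By Theorem 3.1 we need only consider blocks. Let $a>r$. Moving all mass from $[0,r-1]$ to $r$ does not change the moments in the block. Its upper bound is therefore $1$, and any other block does as well.

For $K\subset[r,n]$, moving the mass of $[1,r-1]$ to $0$ shows that $L_{[r,n]}(K)=L_{[1,n]}(K)$. By Theorem 4.1, the block starting at $r$ gives a lower bound at least as large as the block starting at $a$. ∎

Thus at most $r$ linear programs, instead of $\binom nm$, produce the best $m$-moment bound on either side.

## 5. Characterization of the events for which consecutive moments are optimal

For $1\le j\le n$, let $w_j=\delta_j$ in the free model and $w_j=\delta_j-\delta_{j-1}$ in the unimodal model, where $\delta_j$ is the indicator of $\{j\}$. We have $w_j\succeq0$, except in the unimodal model with $j>M$, where $w_j\preceq0$. By binomial inversion, the coefficient of $\binom xl$ in $w_j$ is

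$$(-1)^{l-j}\binom lj\quad\text{(free model)},\qquad(-1)^{l-j}\binom{l+1}j\quad\text{(unimodal model)}. \tag{5.1}$$

**Lemma 5.1.** *Let $\tau\ne0$, and let $f+\tau w_j$ be supported in a set $K$ of size $m$. Suppose that no function $f+\mu\tau w_j$ with $0\le\mu\le1$ is supported in a block of length $m$. Then, for some $p\in\mathcal P$, the set $K$ gives a strictly better bound for $P(\nu\in E)$ than every block of length $m$. This is the upper bound if $\tau w_j\succeq0$, and the lower bound otherwise.*

*Proof.* Passing to the complement of $E$ if necessary, assume that $\tau w_j\succeq0$. Then $f+\tau w_j$ is a majorant. If the assertion fails, Lemma 2.2 gives

$$f+\tau w_j\succeq\sum_i\lambda_i\psi_i,\qquad\lambda_i>0,\quad\sum_i\lambda_i=1,$$

where each $\psi_i$ is a majorant supported in a block of length $m$. Thus $\psi_i-f$ has mean zero on every $J\in\mathcal J$ on which $w_j$ has mean zero.

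The indicators of these $J$ span the orthogonal complement of $w_j$. This is clear in the free model. In the unimodal model it follows by merging $j-1$ and $j$ into one point. Hence $\psi_i=f+\mu_i\tau w_j$. Taking means on a $J\in\mathcal J$ where $\tau w_j$ has positive mean gives $\mu_i\ge0$ and $\sum\lambda_i\mu_i\le1$. So $0\le\mu_i\le1$ for some $i$, a contradiction. ∎

First we show that the extra moment in Theorem 3.1(c) is needed.

**Theorem 5.2.** *Consider the unimodal model with $r\ge2$, $n\ge2r$ and any mode $M\in[0,n]$. For some $p\in\mathcal P$, the $n-r$ moments with subscripts in*

$$K=[r-1,n]\setminus\{2r-2,\,2r-1\}$$

*give a strictly better bound for $P(\nu\ge r)$ than every block of length $n-r$. This is the upper bound if $r>M$, and the lower bound if $r\le M$.*

*Proof.* Let $E=[r,n]$. For $l\ge1$ the coefficient of $\binom xl$ in $f$ is $(-1)^{l-r}\binom{l-1}{r-1}$. By (5.1), $f-\theta w_r$ is supported in $[r-1,n]$, and its coefficient at $l$ in this range vanishes exactly when $\theta$ equals

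$$\theta_l=\binom{l-1}{r-1}\Big/\binom{l+1}r=\frac{r(l-r+1)}{l(l+1)} .$$

We have $\theta_{2r-2}=\theta_{2r-1}=r/(4r-2)$. For this value of $\theta$ the support lies in $K$.

A block of length $n-r$ misses both members of one of the pairs $\{r-1,r\}$, $\{r-1,n\}$, $\{n-1,n\}$. However, $\theta_{r-1}=0$, while $\theta_r$ and $\theta_n$ are positive. Also $\theta_{n-1}>\theta_n$, because $\theta_{l+1}-\theta_l$ has the sign of $2r-2-l$. So no function $f-\theta w_r$ is supported in such a block, and Lemma 5.1 applies. ∎

Now let $E$ be a fixed set of nonnegative integers, and fix the model, including $M$ in the unimodal case. We say that $E$ has the *block property* if the best upper and the best lower bound for $P(\nu\in E)$ based on $m$ moments are each attained by a block of length $m$. This is required for all $n$ (with $n\ge M$ in the unimodal case), all $m\le n$ and all $p\in\mathcal P$.

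We use a theorem of Szegő [18]: *if the coefficients of a power series take finitely many values, and its sum continues analytically across some arc of the unit circle, then the coefficients are eventually periodic.*

**Theorem 5.3.** *Suppose that $E$ and its complement are nonempty.*

*(a) In the free model, $E$ has the block property if and only if $E$ or its complement is $[r,\infty)$, $\{r\}$ or $\{r\}\cup[r+2,\infty)$ for some $r\ge1$.*

*(b) In the unimodal model with any given mode, $E$ has the block property if and only if $E$ or its complement is a single point.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity we may assume $0\notin E$, because the property is unchanged by complementation. Put $r=\min E$. Then

$$f(x)=\sum_{l\ge r}(-1)^{l-r}u_l\binom xl,\qquad u_l=\sum_{j=r}^l(-1)^{j-r}\binom ljf(j). \tag{5.2}$$

In particular $u_r=1$ and $u_{r+1}\in\{r,r+1\}$.

**Step 1.** We bound $u_n$. Put $d_l=\binom l{r+1}$ in the free model and $d_l=\binom{l+1}{r+1}$ in the unimodal model. Let $\tau=u_{r+1}/d_{r+1}$. Then $\tau>0$, and in the unimodal model $\tau<1$.

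Take $n\ge r+2$, with $n\ge M$ in the unimodal model. The function $f+\mu\tau w_{r+1}$ is supported in $[r,n]$ and has coefficients $(-1)^{l-r}(u_l-\mu\tau d_l)$. For $\mu=1$ the coefficient at $r+1$ vanishes, so at most $n-r$ moments occur.

By Lemma 5.1 and the block property, the support lies in a block of length $n-r$ for some $\mu$ with $0\le\mu\le1$. The coefficient at $r$ is positive for every such $\mu$, so the coefficient at $n$ must vanish. Therefore

$$0\le u_n\le\tau d_n\qquad\text{for all large }n. \tag{5.3}$$

**Step 2.** We show that $f$ is eventually constant. For small $|z|$, (5.2) gives

$$F(z)=\sum_{x\ge0}f(x)z^x=\sum_{l\ge r}(-1)^{l-r}u_l\frac{z^l}{(1-z)^{l+1}} .$$

By (5.3) the last series is analytic where $|z|<|1-z|$, that is, for $\operatorname{Re}z<1/2$. By Szegő's theorem $f$ is eventually periodic. Thus $F$ is a rational function over $\mathbb Q$ whose poles are simple and are roots of unity with real part at least $1/2$.

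If one primitive root of unity of some order is a pole, then all primitive roots of that order are poles. Their sum is a value of the Möbius function, so it is at most $1$. Hence there are at most two of them, and only the orders $1$ and $6$ are possible. For large $x$ we therefore have

$$f(x)=\alpha+\operatorname{Re}\big(\beta e^{i\pi x/3}\big).$$

Both $f(x)+f(x+3)=2\alpha$ and $f(x)+f(x+2)+f(x+4)=3\alpha$ are integers. So $\alpha\in\{0,1\}$, and the first of these equations forces $f(x)=\alpha$ for large $x$.

**Step 3.** The function $f-\alpha\mathbf 1_{[r,\infty)}$ is nonzero at only finitely many points. If there are any and the last is $h$, then $h\ge r$, and (5.2) gives $|u_n|\sim n^h/h!$. By (5.3), $h\le r+1$. Thus $E$ is one of

$$[r,\infty),\qquad\{r\},\qquad\{r\}\cup[r+2,\infty),\qquad\{r,r+1\}.$$

For the last set, $u_n=\binom nr-\binom n{r+1}$ is eventually negative, contrary to (5.3). This proves (a).

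For the third set, $u_n=\binom{n-1}{r-1}+\binom n{r+1}$, so $u_n/d_n\to1$. In the unimodal model this contradicts (5.3), since $\tau<1$. In that model Theorem 5.2 also excludes $[r,\infty)$ for $r\ge2$. The remaining sets are $\{r\}$ and the complement of $\{0\}$, which proves (b). ∎

In particular, under unimodality the union is the only event $\{\nu\ge r\}$, $r\ge1$, with the block property.

## 6. Application to moment and Chernoff bounds

Let $D$ be either the real half-line $[0,\infty)$ or the set of nonnegative integers. Let $Y$ be a random variable with values in $D$ and with all moments finite. Fix $c>0$, and let $f$ be the indicator of $\{x\ge c\}$. The best linear upper bound for $P(Y\ge c)$ in terms of the expectations of $h_1(Y),\dots,h_m(Y)$ is

$$W(h_1,\dots,h_m)=\inf\big\{\mathbb E\,\psi(Y):\ \psi\in\operatorname{span}(1,h_1,\dots,h_m),\ \psi\ge f\text{ on }D\big\}.$$

With $a$ ranging over the positive integers, put

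$$W^{\rm pow}_m=\inf_aW\big(x^a,\dots,x^{a+m-1}\big),\qquad W^{\rm bin}_m=\inf_aW\Big(\binom xa,\dots,\binom x{a+m-1}\Big).$$

**Theorem 6.1.** *(a) $W_m^{\rm pow}\le W(x^{k_1},\dots,x^{k_m})$ for all integers $1\le k_1<\dots<k_m$.*

*(b) $W_m^{\rm pow}\le W(e^{s_1x},\dots,e^{s_mx})$ whenever $0<s_1<\dots<s_m$ and $\mathbb Ee^{s_mY}<\infty$.*

*(c) If $D$ is the set of nonnegative integers, then $W_m^{\rm bin}\le W_m^{\rm pow}$.*

For $m=1$ this gives the comparisons with Chernoff's bound in [11] and [10].

*Proof.* Let $g_k(x)=x^k$, or let $g_k(x)=\binom xk$ in the integer case. We claim that if $\varphi=y_0+\sum_{k\le N}y_kg_k$ satisfies $\varphi\ge f$ on $D$ and $\operatorname{alt}\varphi\le m\le N$, then

$$\min_{a\le N-m+1}W(g_a,\dots,g_{a+m-1})\le\mathbb E\,\varphi(Y). \tag{6.1}$$

Choose finite sets $D_1\subset D_2\subset\cdots$ with dense union in $D$, taking initial intervals in the integer case. Let $D_1$ contain $0$, at least $N$ further points, and a point $\ge c$. After the points of $D_i$ are numbered in increasing order, the $g_k$ form an admissible system on it. For powers, this holds because the entries of $G$ are integrals of $ku^{k-1}$ over successive intervals, so that its minors are integrals of generalized Vandermonde determinants.

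Theorem 3.1(a) and Lemma 2.2 give weights $\lambda_a\ge0$ with sum $1$, and functions $\psi_a\in\operatorname{span}(1,g_a,\dots,g_{a+m-1})$, such that

$$\psi_a\ge\lambda_af,\qquad\sum_a\psi_a\le\varphi\qquad\text{on }D_i .$$

Since $0\le\psi_a\le\varphi$ on $D_1$, the coefficients are bounded uniformly in $i$. Pass to a convergent subsequence. The limiting inequalities hold on every $D_i$, and hence on $D$, because $f$ is right continuous. Taking expectations gives (6.1).

Assertion (a) is immediate from (6.1).

For (c), convert a polynomial from powers to falling factorials by repeated synthetic division by $x,x-1,x-2,\dots$. The first division splits off the constant term. Each later operation adds to one coefficient a nonnegative multiple of the next, and cannot increase the number of sign changes. A combination of $1$ and $m$ powers therefore has $\operatorname{alt}\le m$ in the binomial system, and (6.1) applies.

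For (b), let $\psi=c_0+\sum_jc_je^{s_jx}$ satisfy $\psi\ge f$ on $D$. We may assume that it is not constant. Its Taylor coefficients $y_k=\sum_jc_js_j^k/k!$, $k\ge1$, change sign at most $m-1$ times, because a nonzero exponential sum with $m$ terms has at most $m-1$ real zeros. The last nonzero $c_j$ is positive, since $\psi\ge0$ on the unbounded set $D$. So $y_k>0$ for all $k\ge N_0$, for some $N_0\ge1$.

For $N\ge N_0$ and $x\ge0$, the Taylor polynomials $T_N$ increase to $\psi$, uniformly on compact sets. Moreover $T_N\ge T_{N_0}\ge1$ for large $x$. Given $\varepsilon>0$, we thus have $T_N+\varepsilon\ge f$ on $D$ for large $N$. By (6.1), $W_m^{\rm pow}\le\mathbb E\,\psi(Y)+\varepsilon$. ∎

## 7. Numerical examples

**Example 1.** Let $n=4$ and $p=(4,3,3,2,1)/13$, which is unimodal with mode $0$. Then

$$(S_1,S_2,S_3,S_4)=(19,15,6,1)/13,\qquad P(\nu\ge2)=6/13 .$$

Table 1 lists the sharp lower and upper bounds for this probability, multiplied by $13$, for all pairs of moments. The best entry in each column is in bold.

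| $K$ | LB, free | UB, free | LB, mode $0$ | UB, mode $0$ |
|---|---|---|---|---|
| $\{1,2\}$ | 2.5 | 8.125 | 5.5 | 6.1 |
| $\{1,3\}$ | 2.4 | 8 | 5.56 | 6.05 |
| $\{1,4\}$ | 2.5 | 8.5 | 5.5 | **6** |
| $\{2,3\}$ | **4.5** | **7.5** | **5.7** | 6.2 |
| $\{2,4\}$ | 4 | 10 | 5.5 | 6.25 |
| $\{3,4\}$ | 3 | 13 | 5 | 19/3 |

Table 1

For the first three bounds a block is best, as Theorem 3.1(a) and (b) require. For the last one the best pair is $\{1,4\}$, the set of Theorem 5.2. This is explained by the identity

$$\frac{S_1-S_4}3-P(\nu\ge2)=\frac{p_1-p_2}3 .$$

The right side is nonnegative for every distribution with mode $0$, and vanishes for ours. The block $\{2,3,4\}$ also gives the exact value, in agreement with Theorem 3.1(c).

**Example 2.** In the free model let $n=4$ and $E=\{1,2\}$. Then

$$P(\nu\in E)=S_1-S_2+2S_4 ,$$

so $K=\{1,2,4\}$ determines the probability. If all $p_i$ are positive, any one moment can be varied slightly in either direction while the other three stay fixed. Neither $\{1,2,3\}$ nor $\{2,3,4\}$ then gives an exact bound on either side. Thus skipping a moment already pays for the event that one or two of four events occur.

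## References

[1] G. Averkov, C. Scheiderer, Convex hulls of monomial curves, and a sparse positivstellensatz. arXiv:2303.03826 (2023).

[2] E. Boros, A. Prékopa, Closed form two-sided bounds for probabilities that at least r and exactly r out of n events occur. *Math. Oper. Res.* 14: 317–342 (1989).

[3] I. Borosh, C.K. Chui, P.W. Smith, Best uniform approximation from a collection of subspaces. *Math. Z.* 156: 13–18 (1977).

[4] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[5] D.A. Dawson, D. Sankoff, An inequality for probabilities. *Proc. Amer. Math. Soc.* 18: 504–507 (1967).

[6] A.N. Frolov, On upper and lower bounds for probabilities of combinations of events. arXiv:2008.03588 (2020).

[7] I. Gessel, G. Viennot, Binomial determinants, paths, and hook length formulae. *Adv. Math.* 58: 300–321 (1985).

[8] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, Stanford, 1968.

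[9] S.M. Kwerel, Most stringent bounds on aggregated probabilities of partially specified dependent probability systems. *J. Amer. Statist. Assoc.* 70: 472–479 (1975).

[10] P. Naveau, Comparison between the Chernoff and factorial moment bounds for discrete random variables. *Amer. Statist.* 51: 40–41 (1997).

[11] T.K. Philips, R. Nelson, The moment bound is tighter than Chernoff's bound for positive tail probabilities. *Amer. Statist.* 49: 175–178 (1995).

[12] A. Prékopa, Boole-Bonferroni inequalities and linear programming. *Oper. Res.* 36: 145–162 (1988).

[13] A. Prékopa, Sharp bounds on probabilities using linear programming. *Oper. Res.* 38: 227–239 (1990).

[14] A. Prékopa, M. Subasi, E. Subasi, Sharp bounds for the probability of the union of events under unimodality condition. *Eur. J. Pure Appl. Math.* 1: 60–81 (2008).

[15] J.P. Schmidt, A. Siegel, A. Srinivasan, Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8: 223–250 (1995).

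[16] P.W. Smith, An improvement theorem for Descartes systems. *Proc. Amer. Math. Soc.* 70: 26–30 (1978).

[17] E. Subasi, M. Subasi, A. Prékopa, Discrete moment problems with distributions known to be unimodal. *Math. Inequal. Appl.* 12: 587–610 (2009).

[18] G. Szegő, Über Potenzreihen mit endlich vielen verschiedenen Koeffizienten. *Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.*, 88–91 (1922).
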